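\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{algorithm}{Algorithm}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\Jac}{Jac}

\title{\textbf{Optimal weighting across counterfactual worlds: when do post-baseline weights help?}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When positivity fails after baseline, one can try to rescue a comparison of two treatment regimes by weighting each subject according to the covariates they would have had under both. We ask which cross-world weights are best, and how much they gain over baseline weights. For a bounded outcome and known treatment and covariate mechanisms, we answer both questions for any number of timepoints, any pattern of positivity violations, and any closed convex assumption on the joint law of the two counterfactual histories. The optimal weight is the maximum of two single-world weights, which solve a concave program. The value of the program determines the exact minimax error exponent. Our bounds hold in finite samples, and the lower bound covers every estimand that returns the average effect when effects are unrelated to covariates and treatment assignment. Without a cross-world assumption, the optimum is an explicit baseline weight that generalizes the overlap weight. With one, the narrowest attainable identification width is a Jaccard distance between the two worlds, root-$n$ estimation is governed by their common information, and the gain is limited by their maximal correlation.
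\end{abstract}

\section{Introduction}

A standard response to positivity violations is to move the target population towards subjects for whom the data support a comparison. With one timepoint, the best population is well understood: under homoskedasticity, the overlap weight $\pi(1-\pi)$ gives the weighted effect that can be estimated most precisely \citep{crump2006,li2018}. With several timepoints, whether a subject can follow a regime depends on covariates that earlier treatment has changed. It is then unclear what the corresponding population should be.

\bigskip

Several longitudinal weights have been proposed. \citet{liao2019} multiply overlap weights along the observed trajectory. \citet{frauen2025} and \citet{hess2025} use inverse-variance and overlap weights that depend on the history at the start of the regimes. Flip interventions change the regimes themselves \citep{mcclean2025flip}. Closest to this paper, \citet{mcclean2025cross} keep the two regimes and weight each individual effect by a product of functions of the propensity scores in \emph{both} counterfactual worlds. None of these proposals is shown to be optimal among cross-world weights.

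\bigskip

A second literature fixes the estimand and studies what weak overlap costs \citep{khan2010,armstrong2021,mou2023}, or bounds the estimand when overlap is absent \citep{manski1990,susmann2025}. Bounds for a given principal stratum are also well known \citep{zhang2003,lee2009}. These results leave open whether a better choice of cross-world estimand would avoid the difficulty. To our knowledge, that choice has not been studied as an optimization problem.

\subsection{Our contributions}

Let $L$ and $L'$ be a subject's covariate histories under the two regimes, and let $\Pi$ and $\Pi'$ be the products of the propensity scores along them. Let $\cC$ contain the joint laws of $(L,L')$ that the analyst considers possible. For a target accuracy $r$, define
\begin{equation}\label{eq:program}
I(r)=\max_{f(L),\,f'(L')}\ \inf_{\Gamma\in\cC}\ \E_\Gamma\Big\{2r\,(f\vee f')-|f-f'|-g(f,\Pi)-g(f',\Pi')\Big\},
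\end{equation}
where $g(x,p)=\sqrt{x^2+p^2}-p$.

\bigskip

Our main result, Theorem~\ref{thm:main}, shows that $f\vee f'$ is the optimal weight. Its weighted effect can be estimated to within $r$ with failure probability at most $2\{1-I(r)\}^n$. No estimand in a much larger class has a better exponent, and every essentially different weight has a worse one. The optimum is a maximum over the two worlds, so it can retain subjects who could follow only one regime. Cross-world trimming and overlap weights discard these subjects.

\bigskip

We then determine when it helps to weight on post-baseline covariates. If $\cC$ is unrestricted, it does not: an explicit baseline weight is optimal (Theorem~\ref{thm:baseline}). A version of this conclusion holds when the propensity scores are unknown, and another holds under independent structural errors. If $\cC$ is restricted, post-baseline weights can help, and Theorems~\ref{thm:id} and~\ref{thm:value} quantify the gain.

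\bigskip

Our method builds on the theory of a \emph{fixed} linear functional over a convex model, in which a Hellinger-closest pair of laws gives both a lower bound and an estimator \citep{donoho1991,juditsky2009}. The new step is to optimize the functional too. We show that \eqref{eq:program} is dual to a problem over causal models in which treatment helps a completely random fraction of subjects. In such a model all weighted effects coincide, so a single pair of models is hard for all of them.

\subsection{Structure of the paper}

Section~\ref{sec:setup} gives the causal model, and Section~\ref{sec:weights} defines the competing estimands and the proposed weight. Sections~\ref{sec:id} and~\ref{sec:est} treat identification and estimation. Section~\ref{sec:example} solves an example, and Section~\ref{sec:discussion} discusses limitations. The appendix contains the proofs.

\subsection{Mathematical notation}

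We write $\vee$ and $\wedge$ for maximum and minimum, $x_+=x\vee0$, and $\triangle$ for symmetric difference. Sample averages are denoted by $\Pb_n$. An overbar denotes the past of a sequence and an underbar its future. Primes refer to the second regime. We set $1/0=\infty$, $0\cdot\infty=0$, and $\eta(u)=1-\sqrt{1-u^2}$ for $|u|\le1$.

\section{Setup for longitudinal data}\label{sec:setup}

We observe $n$ independent copies of $Z=(X_1,A_1,\dots,X_T,A_T,Y)$, with $X_t\in\mathbb R^d$, $A_t\in\{0,1\}$ and $Y\in[0,1]$. Put $H_t=(\overline X_t,\overline A_{t-1})$. A \emph{model} consists of structural equations
\[
X_t=F_{X,t}(A_{t-1},H_{t-1},U_{X,t}),\qquad A_t=F_{A,t}(H_t,U_{A,t}),\qquad Y=F_Y(A_T,H_T,U_Y)
\]
and a joint law for the exogenous variables. Fix distinct regimes $a,a'\in\{0,1\}^T$, and write
\[
L=\overline X_T(a),\qquad L'=\overline X_T(a'),\qquad \Delta=Y(a)-Y(a').
\]
If the regimes first differ at time $t_0$, the two histories agree through $t_0$. We call this shared part $B$ the \emph{baseline}. For always treated versus never treated, $B=X_1$.

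\bigskip

A \emph{design} specifies Markov kernels for $X_t$ given $(A_{t-1},H_{t-1})$ and for $A_t$ given $H_t$, at every history. A model has this design if the kernels generate the law of $(\overline X_T,\overline A_T)$ and, with treatment held at $a$ or $a'$, the laws of $L$ and $L'$. Let $\pi_t(\overline x_t)$ be the design probability of $a_t$ after $(\overline x_t,\overline a_{t-1})$, define $\pi'_t$ in the same way, and set
\[
\Pi=\prod_{t=1}^T\pi_t(\overline L_t),\qquad \Pi'=\prod_{t=1}^T\pi'_t(\overline L{}'_t).
\]
We assume only that $\E(\Pi+\Pi')>0$. Except in Proposition~\ref{prop:unknown}, the design is fixed and known. Our lower bounds therefore also hold when it is unknown.

\subsection{Causal assumptions}

We use the exchangeability assumption of \citet{mcclean2025cross}.

\begin{assumption}[Strong sequential randomization]\label{as:seq}
For each $t$, $U_{A,t}$ is independent of $(\underline U_{X,t+1},\underline U_{A,t+1},U_Y)$ given $H_t$.
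\end{assumption}

A \emph{coupling} is a joint law $\Gamma$ of $(L,L')$ that has the design's marginals and under which the histories share their baseline. We write $\Gamma_0$ for the coupling that makes them independent given $B$.

\begin{assumption}[Cross-world knowledge]\label{as:cross}
The law of $(L,L')$ belongs to a given nonempty, convex, weakly closed set $\cC$ of couplings.
\end{assumption}

Assumption~\ref{as:cross} is vacuous when $\cC$ contains all couplings. It can also express monotonicity of a covariate in treatment, an upper bound on $\Pb(L\ne L')$, or complete knowledge of the coupling. Let $\cM$ be the class of models with the given design that satisfy both assumptions.

\begin{lemma}\label{lem:model}
(i) Under Assumption~\ref{as:seq}, every measurable $\chi\ge0$ satisfies
\[
\E\{\one(\overline A_T=a)\chi(\overline X_T,Y)\}=\E[\Pi\,\chi\{L,Y(a)\}],
\]
and likewise for $a'$.

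(ii) Every law of $\{L,L',Y(a),Y(a')\}$ with outcomes in $[0,1]$ and coupling in $\cC$ arises from a model in $\cM$. The outcome kernel off the two regimes may be prescribed freely. The variables $U_{X,t},U_{A,t}$ may be taken to be functions of $(L,L')$ and of noise independent of $\{L,L',Y(a),Y(a')\}$.
\end{lemma}

\section{Optimal cross-world weights}\label{sec:weights}

A \emph{weight} is a function $\omega(L,L')\ge0$ that is integrable under each coupling in $\cC$. Its weighted effect is
\[
\theta_\omega=\E(\omega\Delta)/\E(\omega),
\]
with $\theta_\omega=\E(\Delta)$ if $\E(\omega)=0$. The effect of \citet{mcclean2025cross} is the numerator, with $\omega=\prod_t w_t(\pi_t)w'_t(\pi'_t)$. We normalize so that precision cannot be improved just by rescaling $\omega$.

\bigskip

Our lower bounds apply more widely. An \emph{estimand} is any real function $\theta$ of the model. We call it \emph{calibrated} if
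\[
\theta=\E(\Delta)\quad\text{whenever $\Delta$ is independent of }(U_{X,t},U_{A,t})_{t\le T}.
\]
Every $\theta_\omega$ is calibrated. So are normalized effects whose weights are signed, depend on natural treatment values, or are functions of the histories chosen using the unknown outcome regressions and coupling.

\bigskip

Fix $r\in(0,1)$. For integrable $f(L)$ and $f'(L')$, let $J_\Gamma(f,f')$ be the expectation in \eqref{eq:program}, and let $J=\inf_{\Gamma\in\cC}J_\Gamma$. Its first term rewards a large target population. The second bounds the bias caused by weighting the two worlds differently. The last two charge for sampling error: $g(x,p)$ is close to $x^2/(2p)$ when $|x|$ is much smaller than $p$, and it equals $|x|$ at a positivity violation. We write $I_\Gamma(r)$ for the value of \eqref{eq:program} when $\cC=\{\Gamma\}$. Let $\cF$ contain the integrable pairs with $f=0$ on $\{\Pi=0\}$ and $f'=0$ on $\{\Pi'=0\}$.

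\begin{lemma}\label{lem:program}
The function $J$ is concave. Exactly one of its maximizers lies in $\cF$, up to null sets, and this maximizer is nonnegative. Moreover,
\[
I(r)=\min_{\Gamma\in\cC}I_\Gamma(r),\qquad 0\le I(r)\le\eta(r),
\]
and $I(r)/r^2$ is nondecreasing in $r$.
\end{lemma}

We write $\omega^*=f\vee f'$ for the weight given by this maximizer, and we call a minimizing coupling \emph{least favorable}. Table~\ref{tab:weights} lists cases solved below.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Cross-world knowledge & An optimal weight & Location\\
\midrule
None & $\lambda(B)$ solving \eqref{eq:lambda} & Theorem~\ref{thm:baseline}\\
Each history is a known function of the other & The same, with $B=L$ & Remark~\ref{rem:shared}\\
Bound on discordant adherence & $\one(\Pi>0\text{ or }\Pi'>0)$ & Section~\ref{sec:example}\\
\bottomrule
\end{tabular}
\caption{Optimal weights. The last row refers to the design of Section~\ref{sec:example}.}
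\label{tab:weights}
\end{table}

\subsection{Benefits and drawbacks}

The effect $\theta_{\omega^*}$ is a convex average of individual effects. It is zero under the sharp null, and it needs neither positivity nor common covariate support. However, its population depends on $r$ and is chosen for worst-case precision. Another population may be of more scientific interest, or have tighter bounds at a particular outcome law. The effect is also usually only partially identified. Our error bounds include this identification error.

\begin{remark}\label{rem:source}
Theorem~1 of \citet{mcclean2025cross} states that product weights which vanish at violations give an identified effect. This would contradict our lower bounds, and it does not hold as stated. Take $T=2$, $a=(1,1)$, $a'=(0,0)$, a constant $X_1$, and independent fair coins $A_1$ and $U$. Let $\Pb(A_2=A_1\mid H_2)=(1+2X_2)/4$ and $Y=\one(X_2=A_1)$. The equations $X_2=U$ and $X_2=A_1U+(1-A_1)(1-U)$ give the same observed law. With the overlap weight $\omega=\Pi\Pi'$, the first gives $\E(\omega\Delta)=1/16$ and the second gives $\Delta=0$. The formula in that theorem evaluates both propensity scores along one history, whereas the estimand evaluates them along two.
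\end{remark}

\section{Identification}\label{sec:id}

We first ask how close to identified a calibrated estimand can be. Its \emph{width} $W(\theta)$ is the supremum of $\theta(M_1)-\theta(M_2)$ over models $M_1,M_2\in\cM$ with the same observed law. For a coupling $\Gamma$, define the smallest Jaccard distance between feasible events,
\[
\Jac(\Gamma)=\inf_{S,S'}\frac{\Gamma(S\triangle S')}{\Gamma(S\cup S')}.
\]
Here $S\subseteq\{\Pi>0\}$ is determined by $L$, $S'\subseteq\{\Pi'>0\}$ is determined by $L'$, and $\Gamma(S\cup S')>0$.

\begin{theorem}[Narrowest attainable width]\label{thm:id}
\[
\inf_{\theta\ \mathrm{calibrated}}W(\theta)=\inf_\omega W(\theta_\omega)=\sup_{\Gamma\in\cC}\Jac(\Gamma).
\]
\end{theorem}

Thus a narrow comparison requires two groups, one recognizable under each regime, that contain nearly the same people. This is a condition on the joint law of the histories. It can fail even when $L$ and $L'$ have the same distribution.

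\section{Estimation}\label{sec:est}

To compare estimands at sample size $n$, we use the minimax probability of an error of size $r$,
\[
R_n(\theta,r)=\inf_{\widehat\theta}\ \sup_{M\in\cM}\Pb_M\{|\widehat\theta-\theta(M)|\ge r\}.
\]
Estimators may be randomized.

\subsection{Estimator and optimality guarantees}

\begin{algorithm}\label{alg}
Fix $r$ with $I(r)>0$.
\begin{enumerate}
\item Take any nonnegative maximizer $(f,f')$ of $J$, and compute
\[
N=\E(f+f')+\sup_{\Gamma\in\cC}\E_\Gamma|f-f'|.
\]
\item Evaluating $f,f',\Pi,\Pi'$ at the observed covariates, compute
\[
\phi(Z)=(2Y-1)\big\{\one(\overline A_T=a)\arsinh(f/\Pi)-\one(\overline A_T=a')\arsinh(f'/\Pi')\big\}.
\]
\item Return $\widehat\theta=\{1-I(r)\}\sinh(\Pb_n\phi)/N$.
\end{enumerate}
\end{algorithm}

This is inverse probability weighting with large weights damped logarithmically. The score $\phi$ follows the Hellinger testing construction of \citet{juditsky2009}. \citet{sakhi2024} use a related damping in off-policy evaluation.

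\begin{theorem}[Optimality over all calibrated estimands]\label{thm:main}
Let $r\in(0,1)$ and $I=I(r)$.
\begin{enumerate}
\item[(i)] For every $n$ and every calibrated $\theta$,
\[
R_n(\theta,r)\ge\tfrac12(1-I)^n\exp\Big\{-\sqrt{2nI/(1-I)}\Big\}.
\]
\item[(ii)] If $I>0$, then for every $n$, Algorithm~\ref{alg} satisfies
\[
\sup_{M\in\cM}\Pb_M\big(|\widehat\theta-\theta_{f\vee f'}|\ge r\big)\le2(1-I)^n.
\]
\item[(iii)] Let $I>0$, and let $\Gamma^*$ be least favorable. If a fixed weight $\omega$ is not $\Gamma^*$-almost surely a constant multiple of $\omega^*$, then
\[
\liminf_{n\to\infty}R_n(\theta_\omega,r)^{1/n}>1-I.
\]
\end{enumerate}
\end{theorem}

Parts (i) and (ii) give the same exponent, and part (iii) shows that the optimal weight is essentially unique. The two models behind part (i) have $\Delta\ge0$ and $\Delta\le0$ almost surely. The same bound therefore applies to deciding the sign of an unnormalized weighted effect.

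\begin{corollary}[Interval length]\label{cor:length}
Let $0<\alpha<1/2$, and suppose $r_n\le1/2$ solves $2\{1-I(r_n)\}^n=\alpha$. Algorithm~\ref{alg} then gives a level $1-\alpha$ interval of radius $r_n$. If any calibrated $\theta$ has $R_n(\theta,s)\le\alpha$, then $r_n\le C_\alpha s$, where
\[
C_\alpha=\frac{\sqrt{\log(2/\alpha)}}{\sqrt{-\frac12\log\{4\alpha(1-\alpha)\}}\ \vee\ \big\{\sqrt{1-\log(2\alpha)}-1\big\}}.
\]
\end{corollary}

We have $C_{0.05}<2.11$, and $C_\alpha\to1$ as $\alpha\to0$. The constant does not depend on $n$, $T$, the design or $\cC$. For comparison, the general guarantee of \citet{juditsky2009} for one fixed linear functional is $4.58$ at $\alpha=0.05$ and tends to $2$.

\subsection{Baseline weights are optimal without cross-world knowledge}

Let $q(B)=\Pb(\Pi=0\mid B)+\Pb(\Pi'=0\mid B)$, and take $r<1/2$. Set $\lambda(B)=0$ if $q(B)\ge2r$. Otherwise, let $\lambda(B)$ be the positive root of
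\begin{equation}\label{eq:lambda}
\E\left(\frac{\lambda}{\sqrt{\lambda^2+\Pi^2}}+\frac{\lambda}{\sqrt{\lambda^2+\Pi'^2}}\ \middle|\ B\right)=2r.
\end{equation}
The root exists and is unique because the left side increases continuously and strictly from $q(B)$ to $2$.

\begin{theorem}[Longitudinal overlap weights]\label{thm:baseline}
Let $\cC$ contain all couplings, and let $r<1/2$. Then $(\lambda,\lambda)$ maximizes $J$, with value
\[
I_{\rm all}(r)=\E\{2r\lambda-g(\lambda,\Pi)-g(\lambda,\Pi')\}.
\]
This value is positive if and only if $\Pb\{q(B)<2r\}>0$. In that case the baseline weight $\lambda(B)$ attains the bound in Theorem~\ref{thm:main}(ii). Any fixed weight with the same exponent is a constant multiple of $\lambda(B)$, $\Gamma_0$-almost surely on $\{\Pi+\Pi'>0\}$.
\end{theorem}

So in the model of \citet{mcclean2025cross}, the best target is an ordinary contrast in a population defined at baseline. It isolates $Y(a)-Y(a')$, and an experiment could measure it. Later violations affect the weight only through their conditional distribution given $B$. By the proof of Theorem~\ref{thm:id}, the narrowest attainable width is $1\wedge\operatorname{ess\,inf}q(B)$.

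\bigskip

When $\Pi$ and $\Pi'$ are bounded away from zero, \eqref{eq:lambda} gives
\[
\frac{\lambda(B)}{2r}\longrightarrow\frac1{\E(1/\Pi+1/\Pi'\mid B)}\qquad\text{as }r\to0.
\]
This is an inverse-variance weight, and it equals $\pi(1-\pi)$ when $T=1$. Equation~\eqref{eq:lambda} remains useful when the expectation in the denominator is infinite.

\begin{remark}\label{rem:shared}
The proof uses only that $B$ is a function of each history and that $\cC$ contains every coupling with a density relative to $\Gamma_0$. We may therefore enlarge $B$ by any time-varying covariates assumed to be unaffected by treatment. If each history is a known function of the other, we may take $B=L$.
\end{remark}

The comparison with baseline weights also survives when the design must be estimated.

\begin{proposition}[Unknown design]\label{prop:unknown}
Take any collection of designs, with unrestricted couplings. Let the supremum in $R_n$ also range over the collection, and do not reveal the design to the estimator. Assign to each design a weight $\omega$ with $\E_{\Gamma_0}(\omega)>0$, and let $h(B)=\E_{\Gamma_0}(\omega\mid B)$. Then, for all $n$ and $r$,
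\[
R_n(\theta_h,3r)\le R_n(\theta_\omega,r).
\]
\end{proposition}

For the cross-world overlap weight $\omega=\Pi\Pi'$, we get $h=\E(\Pi\mid B)\E(\Pi'\mid B)$. When $B=X_1$, this is the weight of \citet{hess2025}.

\subsection{The value of cross-world knowledge}

Let $\mathcal G_\Gamma$ consist of the events that are determined, up to $\Gamma$-null sets, both by $L$ and by $L'$. This is the common part of the histories in the sense of \citet{gacs1973}. Put
\[
\tau_\Gamma=\E_\Gamma(1/\Pi+1/\Pi'\mid\mathcal G_\Gamma).
\]
We say that $\Gamma$ has \emph{maximal correlation at most $\varrho$} if, given $B$, no square-integrable function of $L$ has correlation above $\varrho$ with one of $L'$.

\begin{theorem}[Limits on the gain]\label{thm:value}
\leavevmode
\begin{enumerate}
\item[(i)] As $r\downarrow0$, $I(r)/r^2$ decreases to $c_0=2\inf_{\Gamma\in\cC}\E_\Gamma(1/\tau_\Gamma)$.
\item[(ii)] If some $\Gamma\in\cC$ has maximal correlation at most $\varrho\in[0,1)$, then for all $r<1/2$,
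\[
I(\kappa r)\le\kappa^2I_{\rm all}(r),\qquad\text{where }\kappa=\frac{1-\varrho}{1+2r}.
\]
\end{enumerate}
\end{theorem}

Part (i) and Theorem~\ref{thm:main} give an exact criterion for root-$n$ estimation. If $c_0>0$, then $\inf_\theta R_n(\theta,x/\sqrt n)\le2e^{-c_0x^2}$ for $0<x<\sqrt n$, where the infimum is over calibrated estimands. If $c_0=0$, this infimum is at least $1/2-o(1)$ for every fixed $x$.

\bigskip

If $\Gamma$ has a positive density relative to $\Gamma_0$, its common part is just $B$. Knowing such a coupling exactly then leaves $c_0$ unchanged. Part (ii) applies beyond the root-$n$ regime: at a given exponent, knowing the coupling cannot shrink the radius from $r$ to below $\kappa r$. Section~\ref{sec:example} shows that the factor $1-\varrho$ is sharp.

\bigskip

Independence of the structural errors is not a convex restriction, so we treat it separately.

\begin{proposition}[Independent errors]\label{prop:ie}
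Suppose the covariate kernels along both regimes are atomless for $t>t_0$. Replace $\cM$ by all models with the given design and mutually independent exogenous variables. Then Theorem~\ref{thm:main}(i) holds with $I=I_{\Gamma_0}(r)$.
\end{proposition}

By Theorem~\ref{thm:value}(ii) with $\varrho=0$, independent errors alone can then reduce the radius at most from $r$ to $r/(1+2r)$.

\section{Worked example}\label{sec:example}

Compare always treated with never treated in a study with no baseline covariates. A fair coin assigns $A_1$. At each later visit an adverse event $X_t$ occurs independently with a fixed probability, and the subject switches treatment exactly when it does. Let $S$ and $S'$ be the events of having no adverse event under each regime, and let $p\in(0,1)$ be their common probability. Then $\Pi=\one_S/2$ and $\Pi'=\one_{S'}/2$.

\bigskip

Suppose we know that $\Pb(S'\mid S)\ge1-\delta$, where $\delta<1$ and $\delta\le(1-p)/p$. Each of $S$ and $S'$ consists of one history. By symmetry and Lemma~\ref{lem:program}, the maximizer is $(c\one_S,c\one_{S'})$ for some $c\ge0$. The objective is $2p[\{r-(1-r)\delta\}c-g(c,1/2)]$, and maximizing it gives
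\[
I(r)=p\,\eta\big[\{r-(1-r)\delta\}_+\big].
\]
Whenever $I(r)>0$, the optimal population is $S\cup S'$, and its width is $2\delta/(1+\delta)$.

\bigskip

The overlap and trimming weights of \citet{mcclean2025cross} select $S\cap S'$ instead. If $m=\E\{Y(a)\mid S\}$, the usual principal stratum bounds for a binary outcome place $\E\{Y(a)\mid S\cap S'\}$ between $(m-\delta)_+/(1-\delta)$ and $1\wedge m/(1-\delta)$. The interval is widest at $m=1/2$, and the two regimes contribute equally. Table~\ref{tab:example} compares the resulting widths.

\begin{table}[ht]
\centering
\begin{tabular}{llcccc}
\toprule
Population & Width & $\delta=0.1$ & $\delta=0.25$ & $\delta=0.5$ & $\delta=2/3$\\
\midrule
Everyone & $2(1-p)$ & 0.80 & 0.80 & 0.80 & 0.80\\
$S\cap S'$ (product) & $2\{1\wedge\delta/(1-\delta)\}$ & 0.22 & 0.67 & 2.00 & 2.00\\
$S\cup S'$ (optimal) & $2\delta/(1+\delta)$ & 0.18 & 0.40 & 0.67 & 0.80\\
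\bottomrule
\end{tabular}
\caption{Identification widths for $p=0.6$. The last column imposes no cross-world restriction.}
\label{tab:example}
\end{table}

Finally, suppose the coupling is known: $L'=L$ with probability $\varrho$, and otherwise the histories are independent. Its maximal correlation is $\varrho$, and the same calculation applies with $\delta=(1-\varrho)(1-p)$. As $p\to1$, the ratio of the optimal width to the unrestricted width $2(1-p)$ tends to $1-\varrho$. This matches Theorem~\ref{thm:value}(ii).

\section{Discussion}\label{sec:discussion}

Post-baseline weights improve the worst-case error exponent only when the analyst knows something about how the two counterfactual worlds are related. Without such knowledge, \eqref{eq:lambda} gives an optimal target that is both a contrast of the original regimes and measurable by experiment. With it, \eqref{eq:program} gives the best target and the precision gained.

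\bigskip

Algorithm~\ref{alg} requires a known design. Proposition~\ref{prop:unknown} compares estimands when the design is unknown, but we have not shown that the exact exponent can be attained with estimated nuisance functions. Our criterion is also a worst case over bounded outcomes. Smoothness of the outcome regressions, or assumptions linking outcomes in one world to covariates in the other, could change the optimal weight. Both extensions remain open.

\appendix
\section*{Appendix}

We use two classical results.
\begin{itemize}
\item \citet{sion1958}: Let $K$ and $E$ be convex subsets of topological vector spaces, with $K$ compact. If $\Phi:K\times E\to\mathbb R$ is continuous and convex in its first argument, and continuous and concave in its second, then $\min_K\sup_E\Phi=\sup_E\min_K\Phi$.
\item \citet{komlos1967}: An $L_1$-bounded sequence of random variables has a subsequence all of whose further subsequences have Ces\`aro means converging almost surely to one integrable limit.
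\end{itemize}

\section{Proofs for Sections~\ref{sec:setup} and~\ref{sec:weights}}

\subsection{Lemma~\ref{lem:model}}

\begin{proof}
(i) On $\{\overline A_{t-1}=\overline a_{t-1}\}$, we have $\overline X_t=\overline L_t$, and $\{L,Y(a)\}$ is a function of $(H_t,\underline U_{X,t+1},U_Y)$. Assumption~\ref{as:seq} gives
\[
\E[\one(\overline A_t=\overline a_t)\chi\{L,Y(a)\}]=\E[\one(\overline A_{t-1}=\overline a_{t-1})\pi_t(\overline L_t)\chi\{L,Y(a)\}].
\]
Use consistency, and apply this identity for $t=T,\dots,1$, absorbing each propensity score into $\chi$.

(ii) Draw $(L,L',Y^a,Y^{a'})$ from the given law. Independently draw iid uniforms $\xi_t,\xi_Y,U_{A,t}$. Put $U_{X,t}=(L_t,L'_t,\xi_t)$ and $U_Y=(Y^a,Y^{a'},\xi_Y)$. Let $F_{X,t}$ return $L_t$ after treatments $\overline a_{t-1}$ and $L'_t$ after $\overline a{}'_{t-1}$. These rules agree for $t\le t_0$. After other treatments, let it use $\xi_t$ to sample the design kernel. Define $F_Y$ in the same way, and let $F_{A,t}$ use $U_{A,t}$ to sample the treatment kernel.

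Each $U_{A,t}$ is independent of all the other exogenous variables, and those determine $H_t$. Hence Assumption~\ref{as:seq} holds. The event $\{\overline A_{t-1}=\overline a_{t-1}\}$ depends only on $\overline L_{t-1}$ and the treatment noise. Conditioning on it therefore leaves the law of $L_t$ given $\overline L_{t-1}$ unchanged. The same holds for $a'$, so the model has the required design.
\end{proof}

\subsection{Lemma~\ref{lem:program}}

Since $2(f\vee f')=f+f'+|f-f'|$, the integrand in \eqref{eq:program} is
\begin{equation}\label{eq:j}
j(f,f')=r(f+f')-(1-r)|f-f'|-g(f,\Pi)-g(f',\Pi').
\end{equation}
It is continuous and concave. Because $g(x,p)\ge|x|-p$,
\begin{equation}\label{eq:coercive}
j(f,f')\le2-(1-r)(|f|+|f'|).
\end{equation}
We also use the conjugacy relation
\begin{equation}\label{eq:conj}
p\,\eta(u)=\sup_x\{xu-g(x,p)\},\qquad |u|\le1,
\end{equation}
in which $x$ attains the supremum if $u=x/\sqrt{x^2+p^2}$.

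\begin{proof}
\textbf{Existence.} By \eqref{eq:coercive}, a maximizing sequence is bounded in $L_1$. Apply Koml\'os's theorem to each coordinate. The resulting Ces\`aro means converge almost surely under every coupling, since the marginals are fixed. By concavity and the reverse Fatou lemma, their limit has $J_\Gamma\ge\sup J$ for every $\Gamma\in\cC$. It is therefore a maximizer.

Taking absolute values of both coordinates does not decrease \eqref{eq:j}. Setting $f=0$ on $\{\Pi=0\}$ raises $rf-g(f,0)$ by at least $(1-r)|f|$, and raises the mismatch penalty by at most that amount. The same holds for $f'$. So there is a nonnegative maximizer $(f,f')\in\cF$.

\medskip
\textbf{Uniqueness.} We prove the stronger statement
\begin{equation}\label{eq:stable}
(h_k,h'_k)\in\cF,\quad J(h_k,h'_k)\to I(r)\quad\Longrightarrow\quad(h_k,h'_k)\to(f,f')\text{ in probability}.
\end{equation}
The value of $J$ at the midpoint of the two pairs is at most $I(r)$. Each term of $J$ is concave, so
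\[
\E\Big\{\tfrac12g(h_k,\Pi)+\tfrac12g(f,\Pi)-g\big(\tfrac{h_k+f}2,\Pi\big)\Big\}\le\tfrac12\{I(r)-J(h_k,h'_k)\}\to0.
\]
When $\Pi>0$, the integrand is zero at $h_k=f$ and increases strictly as $h_k$ moves away from $f$. When $\Pi=0$, we have $h_k=f=0$. Thus $h_k\to f$ in probability, and likewise $h'_k\to f'$.

\medskip
\textbf{Duality.} Let $\mathcal K$ be the set of laws of $(L,L',V)$ with $V\in\{-1,1\}$ and coupling in $\cC$. It is convex, tight and closed, hence weakly compact. For a law in $\mathcal K$, put
\begin{equation}\label{eq:u}
u=r+(1-r)\E(V\mid L),\qquad u'=r-(1-r)\E(V\mid L').
\end{equation}
For $(h,h')\in\cF$, let
\begin{align*}
\Phi&=\E\{hu+h'u'-g(h,\Pi)-g(h',\Pi')\}\\
&=\E\{r(h+h')+(1-r)V(h-h')-g(h,\Pi)-g(h',\Pi')\}.
\end{align*}
This is concave and $L_1$-continuous in $(h,h')$, and affine in the law. It is weakly continuous in the law because $h,h'$ can be approximated in $L_1$ of the fixed marginals by bounded continuous functions.

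Choosing $V$ opposite in sign to $h-h'$ shows that $\min_{\mathcal K}\Phi=J(h,h')$. By \eqref{eq:conj}, $\sup_{\cF}\Phi=\E\{\Pi\eta(u)+\Pi'\eta(u')\}$. To approach this supremum within $\cF$, take $h=\Pi su/\sqrt{1-s^2u^2}$, define $h'$ likewise, and let $s\uparrow1$. Sion's theorem gives
\begin{equation}\label{eq:dual}
I(r)=\min_{\mathcal K}\ \E\{\Pi\eta(u)+\Pi'\eta(u')\}.
\end{equation}
Applying this also to singleton classes shows that $I=\min_\Gamma I_\Gamma$. Taking $V$ to be an independent fair sign gives $I(r)\le\eta(r)\E(\Pi+\Pi')\le\eta(r)$, by Lemma~\ref{lem:model}(i).

\medskip
\textbf{Monotonicity.} With $0/0=0$, the quantity $r^{-2}J_\Gamma(rh,rh')$ equals
\begin{equation}\label{eq:K}
K_r(h,h')=\E_\Gamma\left\{h+h'-\frac{1-r}{r}|h-h'|-\frac{h^2}{\sqrt{r^2h^2+\Pi^2}+\Pi}-\frac{h'^2}{\sqrt{r^2h'^2+\Pi'^2}+\Pi'}\right\}.
\end{equation}
The integrand is nondecreasing in $r$. Hence so is $I(r)/r^2=\sup_{h,h'}\inf_\Gamma K_r(h,h')$.
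\end{proof}

\section{Proofs for Section~\ref{sec:id}}

We begin with two lemmas that are also used for estimation. The \emph{reflection} of a model replaces $F_Y$ by $1-F_Y$.

\begin{lemma}\label{lem:pair}
Let $M\in\cM$ have binary outcomes that are fair coins off the two regimes, and let $M^-$ be its reflection. Put
\[
u=\E\{2Y(a)-1\mid L\},\qquad u'=\E\{1-2Y(a')\mid L'\},\qquad\gamma=\E\{\Pi\eta(u)+\Pi'\eta(u')\}.
\]
\begin{enumerate}
\item[(i)] If $\gamma=0$, the two observed laws agree. If $\gamma<1$, $\theta(M)\ge r$ and $\theta(M^-)\le-r$, then
\[
2R_n(\theta,r)\ge\Big\{(1-\gamma)^ne^{-\sqrt{2n\gamma/(1-\gamma)}}\Big\}\vee\Big\{1-\sqrt{1-(1-\gamma)^{2n}}\Big\}.
\]
\item[(ii)] There is such an $M$ with $\gamma=I(r)$ for which every calibrated $\theta$ has $\theta(M)=r$ and $\theta(M^-)=-r$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\widetilde u$ equal $u(\overline X_T)$ on regime $a$, $-u'(\overline X_T)$ on regime $a'$, and zero elsewhere. Take as reference measure the design law with an independent fair outcome. By Lemma~\ref{lem:model}(i), the observed laws have densities $p_\pm=1\pm(2Y-1)\widetilde u$, and $\int\sqrt{p_+p_-}=1-\gamma$. This proves the first claim.

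The events $\{\widehat\theta\le0\}$ and $\{\widehat\theta>0\}$ are errors under $M$ and $M^-$, respectively. Thus $2R_n\ge\beta:=\int p_+^{\otimes n}\wedge p_-^{\otimes n}$. Let $\nu$ have density $\sqrt{p_+p_-}/(1-\gamma)$, and let $\ell=\frac12\log(p_+/p_-)$. Under $\nu$, the variable $\ell$ is symmetric and $\E_\nu e^{\pm\ell}\le1/(1-\gamma)$. Hence
\[
\E_\nu\ell^2\le2\E_\nu(\cosh\ell-1)\le2\gamma/(1-\gamma).
\]
Jensen's inequality gives
\[
\beta=(1-\gamma)^n\,\E_{\nu^{\otimes n}}e^{-|\sum_i\ell_i|}\ge(1-\gamma)^ne^{-\sqrt{2n\gamma/(1-\gamma)}}.
\]
Cauchy--Schwarz gives $(1-\gamma)^{2n}\le\beta(2-\beta)$, which is the other bound.

(ii) Draw $(L,L',V)$ from a minimizer in \eqref{eq:dual}, and draw an independent uniform $\xi$. If $\xi\le r$, set $Y(a)=1$ and $Y(a')=0$. Otherwise, set both outcomes to $(1+V)/2$. Realize this law by Lemma~\ref{lem:model}(ii). Then $u,u'$ agree with \eqref{eq:u}, so $\gamma=I(r)$. The effect $\Delta=\one(\xi\le r)$ is independent of all $U_{X,t},U_{A,t}$, and reflection changes its sign. Calibration gives the stated values.
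\end{proof}

\begin{lemma}\label{lem:bias}
Let $I(r)>0$, let $(f,f')$ be a nonnegative maximizer, and let $N$ be as in Algorithm~\ref{alg}. Put $y=2Y(a)-1$, $y'=2Y(a')-1$, and
\[
b=\sup_{\Gamma\in\cC}\E_\Gamma|f-f'|,\qquad G=\E\{g(f,\Pi)+g(f',\Pi')\},\qquad\Psi=\E(fy-f'y').
\]
Then $I(r)=rN-b-G$, and $|\Psi-N\theta_{f\vee f'}|\le b$ in every model in $\cM$.
\end{lemma}

\begin{proof}
The identity follows from \eqref{eq:j}. Let $\omega=f\vee f'$. Its mean is positive under every coupling, because $I(r)>0$ rules out $f=f'=0$. Pointwise,
\[
|fy-f'y'-2\omega\Delta|=|(\omega-f')y'-(\omega-f)y|\le|f-f'|.
\]
Write $b_\Gamma=\E_\Gamma|f-f'|$, so that $2\E_\Gamma\omega=N-(b-b_\Gamma)$. Since $|\theta_\omega|\le1$,
\[
|\Psi-N\theta_\omega|\le b_\Gamma+(b-b_\Gamma)|\theta_\omega|\le b.\qedhere
\]
\end{proof}

\subsection{Theorem~\ref{thm:id}}

\begin{proof}
We first show that $I_\Gamma(r)>0$ if and only if $2r>\Jac(\Gamma)$. For feasible $S,S'$, dominated convergence gives
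\[
J_\Gamma(c\one_S,c\one_{S'})=c\{2r\Gamma(S\cup S')-\Gamma(S\triangle S')\}+o(c)\qquad\text{as }c\downarrow0.
\]
This proves one direction. Conversely, let $(f,f')\in\cF$ be nonnegative, and put $S_x=\{f>x\}$ and $S'_x=\{f'>x\}$. Then
\[
J_\Gamma(f,f')\le\int_0^\infty\{2r\Gamma(S_x\cup S'_x)-\Gamma(S_x\triangle S'_x)\}\,dx,
\]
which is nonpositive if $2r\le\Jac(\Gamma)$.

Let $d_0=\sup_\Gamma\Jac(\Gamma)\le1$. If $0<2r<d_0$, then $I(r)=0$, and Lemma~\ref{lem:pair} gives $W(\theta)\ge2r$ for every calibrated $\theta$. If $d_0<2r<2$, then $I(r)=\min_\Gamma I_\Gamma(r)>0$. Apply Lemma~\ref{lem:bias} to the maximizer in $\cF$. Since it vanishes at violations, $\Psi$ is identified by Lemma~\ref{lem:model}(i). Thus $W(\theta_{\omega^*})\le2b/N<2r$. Letting $2r$ approach $d_0$ from each side proves the result.
\end{proof}

\section{Proofs for Section~\ref{sec:est}}

\subsection{Theorem~\ref{thm:main}}

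\begin{proof}
\textbf{Part (i).} This follows from Lemma~\ref{lem:pair}. The bound does not rest on our convention for $\E(\omega)=0$. If $\E_\Gamma\omega>0$ for some $\Gamma\in\cC$, mix the minimizer in \eqref{eq:dual} with an $\varepsilon$ fraction of a law in $\mathcal K$ having coupling $\Gamma$. Then $\E(\omega)>0$, and convexity gives $I\le\gamma\le I+\varepsilon$. Let $\varepsilon\downarrow0$.

\medskip
\textbf{Part (ii).} For $|z|\le1$, convexity gives $e^{zx}\le\cosh x+z\sinh x$. Hence, when $\Pi>0$,
\[
\Pi\big\{e^{z\arsinh(f/\Pi)}-1\big\}\le g(f,\Pi)+zf.
\]
When $\Pi=0$, the history contributes nothing to the observed law and the right side is nonnegative. Write $\theta=\theta_{f\vee f'}$. Lemmas~\ref{lem:model}(i) and~\ref{lem:bias} give
\[
\E e^{\pm\phi}\le1+G\pm\Psi\le1-I+N(r\pm\theta).
\]
If $\widehat\theta\ge\theta+r$, then $e^x\ge1+\sinh x$ implies
\[
(1-I)e^{\Pb_n\phi}\ge1-I+N\widehat\theta\ge\E e^\phi.
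\]
By Markov's inequality applied to $e^{n\Pb_n\phi}$, this event has probability at most $(1-I)^n$. The same argument with $-\phi$ handles $\widehat\theta\le\theta-r$.

\medskip
\textbf{Part (iii).} All expectations are under $\Gamma^*$. The hypothesis implies $\E(\omega)>0$. Let $(v,v')$ range over pairs of $[-1,1]$-valued functions of $(L,L')$, a convex weak-$*$ compact set. For $c\ge0$ and $(h,h')\in\cF$, apply Sion's theorem to
\[
\E\{hv+h'v'-g(h,\Pi)-g(h',\Pi')+c\omega(2r-v-v')\}.
\]
Evaluating the inner problems as in the proof of \eqref{eq:dual} gives
\begin{align*}
\gamma_\omega&:=\min_{\E\{\omega(v+v')\}\ge2r\E(\omega)}\E\big[\Pi\eta\{\E(v\mid L)\}+\Pi'\eta\{\E(v'\mid L')\}\big]\\
&=\sup_{c,h,h'}\E\{2rc\omega-|c\omega-h|-|c\omega-h'|-g(h,\Pi)-g(h',\Pi')\}.
\end{align*}
The function $x\mapsto2rx-|x-h|-|x-h'|$ has slope at least $2r$ to the left of $h\vee h'$, and slope $-2(1-r)$ to its right. The last expectation is therefore at most
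\[
J_{\Gamma^*}(h,h')-2\{r\wedge(1-r)\}\,\E|c\omega-(h\vee h')|.
\]

Suppose $\gamma_\omega\ge I$. Then some sequence has $J_{\Gamma^*}(h_k,h'_k)\to I$ and $\E|c_k\omega-(h_k\vee h'_k)|\to0$. The maximizer of $J$ in $\cF$ also maximizes $J_{\Gamma^*}$, since $J\le J_{\Gamma^*}\le I$. By \eqref{eq:stable} for the class $\{\Gamma^*\}$, we obtain $c_k\omega\to\omega^*$ in probability. Neither weight is almost surely zero, so they are proportional. This contradicts the hypothesis.

Hence $\gamma_\omega<I$. Take a minimizing $(v,v')$, and give $Y(a)$ and $Y(a')$ Bernoulli laws with conditional means $(1+v)/2$ and $(1-v')/2$. The resulting model has $\theta_\omega\ge r$, and its reflection has $\theta_\omega\le-r$. Lemma~\ref{lem:pair}(i) gives $\liminf_nR_n(\theta_\omega,r)^{1/n}\ge1-\gamma_\omega>1-I$.
\end{proof}

\subsection{Corollary~\ref{cor:length}}

\begin{proof}
Coverage follows from Theorem~\ref{thm:main}(ii). Since $C_\alpha\ge1$, we may assume $s\le r_n$. Put $D=-n\log\{1-I(s)\}$. Lemma~\ref{lem:program} and convexity of $x\mapsto-\log(1-x)$ give $D\le(s/r_n)^2\log(2/\alpha)$. Also $nI(s)\le D$ and $1-I(s)\ge1/2$. Lemma~\ref{lem:pair} therefore yields
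\[
2\alpha\ge e^{-D-2\sqrt D}\qquad\text{and}\qquad2\alpha\ge1-\sqrt{1-e^{-2D}}.
\]
Together these say that $\sqrt D$ is at least the denominator of $C_\alpha$.
\end{proof}

\subsection{Theorem~\ref{thm:baseline}}

\begin{proof}
Equation~\eqref{eq:lambda} implies $\lambda\le r/\sqrt{1-r^2}$, so $\lambda$ is integrable. Define
\begin{equation}\label{eq:ubase}
u=\begin{cases}\lambda/\sqrt{\lambda^2+\Pi^2},&q(B)<2r,\\ 2r\one(\Pi=0)/q(B),&q(B)\ge2r,\end{cases}
\end{equation}
and define $u'$ likewise. In both cases,
\[
u,u'\in[0,1],\qquad\E(u+u'\mid B)=2r,\qquad\Pi\eta(u)=\lambda u-g(\lambda,\Pi),
\]
and the last identity also holds with primes. Thus $\E\{\Pi\eta(u)+\Pi'\eta(u')\}=J(\lambda,\lambda)$. By \eqref{eq:dual}, optimality follows once we find a law in $\mathcal K$ satisfying \eqref{eq:u}.

Set
\[
z=\frac{1+u-2r}{2(1-r)}\in(0,1],\qquad z'=\frac{1-u'}{2(1-r)}\in[0,1).
\]
These variables have the same conditional mean $\bar z(B)\in(0,1)$. Give $(L,L',V)$ the following densities relative to $\Gamma_0$:
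\[
\frac{zz'}{\bar z}\quad\text{for }V=1,\qquad\qquad\frac{(1-z)(1-z')}{1-\bar z}\quad\text{for }V=-1.
\]
Integrating out $L'$ leaves $z$ and $1-z$, and integrating out $L$ leaves $z'$ and $1-z'$. So the marginals are correct, $\E(V\mid L)=2z-1$, and $\E(V\mid L')=2z'-1$. This is \eqref{eq:u}.

Therefore $(\lambda,\lambda)$ is a maximizer, and the constructed coupling $\Gamma^*$ is least favorable. By \eqref{eq:ubase}, the value is positive exactly when $\Pb\{q(B)<2r\}>0$.

The maximizer in $\cF$ is $\{\lambda\one(\Pi>0),\lambda\one(\Pi'>0)\}$, so $\omega^*=\lambda$ on $\{\Pi+\Pi'>0\}$. On that event $u<1$ or $u'<1$, so $d\Gamma^*/d\Gamma_0>0$. The final claim now follows from Theorem~\ref{thm:main}(iii).
\end{proof}

\subsection{Proposition~\ref{prop:unknown}}

\begin{proof}
Replace each observed $Y$ by a Bernoulli draw with mean $(1+Y)/3$. This step does not use the design. For the true model $M$, let $m=\E\{Y(a)\mid L\}$ and $m'=\E\{Y(a')\mid L'\}$. By Lemma~\ref{lem:model}(ii), there is a model $\widetilde M$ with the same design, coupling $\Gamma_0$, and binary outcomes satisfying
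\begin{align*}
\E_{\widetilde M}\{Y(a)\mid L,L'\}&=\{1+m+m'-\E(m'\mid B)\}/3,\\
\E_{\widetilde M}\{Y(a')\mid L,L'\}&=\{1+m+m'-\E(m\mid B)\}/3.
\end{align*}
Both expressions lie in $[0,1]$. Off the two regimes, give $\widetilde M$ the outcome kernel of the transformed data.

The first expression has mean $(1+m)/3$ given $L$, and the second has mean $(1+m')/3$ given $L'$. The transformed data therefore have the observed law of $\widetilde M$. The difference between the expressions is $\E_M(\Delta\mid B)/3$, so $\theta_\omega(\widetilde M)=\theta_h(M)/3$. Apply any estimator of $\theta_\omega$ to the transformed data and multiply by three.
\end{proof}

\subsection{Theorem~\ref{thm:value}}

\begin{proof}
\textbf{Part (i).} By Lemma~\ref{lem:program}, the limit is $\inf_r\min_\Gamma I_\Gamma(r)/r^2$. We may exchange the infima, so it suffices to treat one coupling. Call its limit $c$, and use $K_r$ from \eqref{eq:K}. The variable $h=2/\tau_\Gamma\in[0,1]$ is almost surely a function of each history, and
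\[
K_r(h,h)\ge\E(2h-h^2\tau_\Gamma/2)=2\E(1/\tau_\Gamma).
\]
Thus $c\ge2\E(1/\tau_\Gamma)$.

For the reverse inequality, take $r_k\downarrow0$ with $r_k\le1/2$, and let $(h_k,h'_k)$ maximize $K_{r_k}$. Since $K_{1/2}(h_k,h'_k)\ge0$, \eqref{eq:coercive} bounds these pairs in $L_1$. Let $(h,h')$ be a Koml\'os limit. For each fixed $r$, eventually $K_r(h_k,h'_k)\ge K_{r_k}(h_k,h'_k)\ge c$. Concavity and the reverse Fatou lemma give $K_r(h,h')\ge c$.

Now let $r\downarrow0$ and use monotone convergence. This forces $h=h'$ almost surely, so $h$ is $\mathcal G_\Gamma$-measurable, and
\[
c\le\E(2h-h^2\tau_\Gamma/2)\le2\E(1/\tau_\Gamma).
\]

\medskip
\textbf{Part (ii).} We start with a disagreement bound of the type in \citet{witsenhausen1975}. Let $S$ and $S'$ be determined by $L$ and $L'$, with conditional probabilities $p$ and $p'$ given $B$. Then
\begin{align*}
\Gamma(S\triangle S'\mid B)&\ge p(1-p')+p'(1-p)-2\varrho\sqrt{p(1-p)p'(1-p')}\\
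&\ge(1-\varrho)\Gamma_0(S\triangle S'\mid B).
\end{align*}
Integrating over level sets gives $\E_\Gamma|f-f'|\ge(1-\varrho)\E_{\Gamma_0}|f-f'|$ for every integrable pair.

Take $u,u'$ from \eqref{eq:ubase}, and put $v=u-u'+\E(u'\mid B)-r$. Then $|v|\le1+r$. Under $\Gamma_0$, we have $\E(v\mid L)=u-r$ and $\E(v\mid L')=r-u'$. Hence
\[
\E\{(r-u)f+(r-u')f'\}=\E_{\Gamma_0}\{v(f'-f)\}\le\frac{1+r}{1-\varrho}\E_\Gamma|f-f'|.
\]
Multiply by $\kappa$, and note that $\kappa(1+r)/(1-\varrho)\le1-\kappa r$. At accuracy $\kappa r$, \eqref{eq:j} and \eqref{eq:conj} now give
\begin{align*}
J_\Gamma(f,f')&\le\E\{\kappa uf+\kappa u'f'-g(f,\Pi)-g(f',\Pi')\}\\
&\le\E\{\Pi\eta(\kappa u)+\Pi'\eta(\kappa u')\}\le\kappa^2I_{\rm all}(r).
\end{align*}
The last step uses $\eta(\kappa u)\le\kappa^2\eta(u)$. Take the supremum over $(f,f')$.
\end{proof}

\subsection{Proposition~\ref{prop:ie}}

\begin{proof}
Let $M$ be the model of Lemma~\ref{lem:pair}(ii) for $\cC=\{\Gamma_0\}$. We approximate its $n$-sample law by a mixture of models with independent errors.

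Identify $\mathbb R^d$ with $\mathbb R$ by a Borel isomorphism. Generate the baseline and the treatments from their own independent uniforms. For $t>t_0$, generate $L_t$ and $L'_t$ by applying their conditional quantile functions to uniforms $\xi_t$ and $\xi'_t$. If all these uniforms are independent, the coupling is $\Gamma_0$. Since the kernels are atomless, each history determines its own uniforms almost surely.

Divide $[0,1)$ into $k$ equal cells. Let $\sigma$ permute the cells and cyclically rotate each one, so that it is a measure-preserving bijection. Define $M_\sigma$ by taking $U_{X,t}=\xi_t$ and $\xi'_t=\sigma(\xi_t)$, with $\xi_t$ also used off the two regimes. Each history now determines the other. On either regime, $F_Y$ can therefore reconstruct $(L,L')$. Let it use fresh uniforms $U_Y$ to draw $V$ given $(L,L')$, and then the outcomes, as in $M$. This model has the given design and independent errors. Its effect $\Delta$ depends only on $U_Y$, so a calibrated estimand equals $r$ in $M_\sigma$ and $-r$ in its reflection.

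Now draw the permutation and the rotations uniformly and independently. Across the sample there are at most $nT$ pairs $(\xi,\xi')$. Consider the event that no two $\xi$'s share a cell and no two $\xi'$'s share a cell. It has probability at least $1-(nT)^2/k$, both under the random $\sigma$ and under full independence. Conditional on it, the two joint laws agree.

The mixture of the $n$-sample laws of $M_\sigma$ is therefore within $(nT)^2/k$ of that of $M$ in total variation. The same holds for the reflections. A supremum of risks is at least their average, so $2R_n(\theta,r)\ge\beta-2(nT)^2/k$, with $\beta$ as in the proof of Lemma~\ref{lem:pair}. Let $k\to\infty$.
\end{proof}

\end{document}
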